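# DogRot Revisited: A Short Proof of a Corrected Coherence Bound for the Random Gaussian Rotator

Claude

*Autonomous unpublished manuscript*

## Abstract

DogRot is a random preconditioner designed to lower the mutual coherence of a sensing matrix. Its main guarantee, Theorem 3.7 of [DR], is a Gaussian tail bound on the coherence of two preconditioned columns. That theorem is false as stated, so it cannot be proved at full strength. We give three counterexamples and a short, self-contained proof of a corrected bound, valid for every real matrix with unit columns, every variance and every deviation. The proof replaces the product of two norms by the smaller squared norm, which leaves one Chernoff bound for a Gaussian quadratic polynomial. Under explicit additional hypotheses, we recover the original inequality with its original constants.

## 1 Introduction

Compressed sensing recovers a sparse vector $x\in\mathbb R^n$ from $p<n$ measurements

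$$y=Ax+\text{noise}. \tag{1}$$

Many recovery guarantees require a small *mutual coherence* $\mu(A)$, the largest absolute cosine between two columns of $A$. For matrices with nearly parallel columns, [DR] proposes to replace $A$ by $AQ$, where the *DogRot* matrix $Q$ is the identity plus a skew-symmetric Gaussian matrix. Theorem 3.7 of [DR] is the result meant to show that this lowers the coherence.

Our aim is a simpler proof of that theorem. Its statement must first be corrected, because it has three independent defects:

- It omits an absolute value.
- It underestimates the fluctuations that are linear in the Gaussian entries.
- It asserts a Gaussian tail where the tail can be only exponential.

Theorem 3.3 below repairs all three. Its entire proof is in Appendices A and B, and consists of one Gaussian integral and two variance computations. Corollary 3.4 gives a regime in which the original inequality holds unchanged, and Section 4 shows that each repair is needed.

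## 2 Background: Coherence under the Random Gaussian Rotator

We first fix notation and state the claim of [DR], and then review related arguments.

### 2.1 The Rotator and the Claimed Bound

**Definition 2.1 (DogRot [DR]).** Let $n\ge2$ and $\epsilon>0$. The matrix $Q=(q_{kl})\in\mathbb R^{n\times n}$ has unit diagonal and independent $\mathcal N(0,\epsilon)$ entries below the diagonal, and $q_{kl}=-q_{lk}$ for $k\ne l$.

Throughout, $A\in\mathbb R^{p\times n}$ has unit columns $a_1,\dots,a_n$. Its Gram matrix $G=A^\top A$ has entries $a_{kl}$, operator norm $\|G\|$ and Frobenius norm $\|G\|_F$. Fix $i\ne j$, and let $u,v$ be columns $i,j$ of $AQ$. They are nonzero almost surely. Put

$$\rho=\frac{|u^\top v|}{\|u\|\,\|v\|},\qquad \alpha=1+\epsilon(n-1),\qquad m=\frac{(1-\epsilon)a_{ij}}{\alpha},\qquad F=\|G-I_n\|_F .$$

Theorem 3.7 of [DR] claims that, for all $t\in(0,1)$,

$$P\{\rho-m\ge t\}\le 2\exp\left(-\frac{\alpha^2t^2}{4\epsilon^2F^2}\right). \tag{2}$$

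### 2.2 Prior Arts

The only argument for (2) that we know is in Appendices C and D of [DR]. It assigns sub-exponential parameters to $u^\top v$, $\|u\|^2$ and $\|v\|^2$, and then linearizes the cosine by the delta method without bounding the remainder. Feng (2026) applies the rotator to MRI and refers for proofs to a differently titled DogRot manuscript, which we have not seen.

The closest rigorous coherence bound that we know is Theorem 8(i) of Bajwa, Calderbank and Mixon (2011), for independent standard Gaussian columns. It controls the inner product and the two norms by separate events. Here the columns are anisotropic, non-centred and dependent.

Our tools are classical. Lemma 3.1 is a form of the inequality of Bechar (2009), which extends Lemma 1 of Laurent and Massart (2000), and we reprove it by their method. Clearing a denominator to obtain an indefinite quadratic form is a standard device for ratios of quadratic forms; see, for example, Imhof (1961). What we add is the application to $\rho$, the corrected statement and the counterexamples.

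## 3 Bounding the Coherence via a Quadratic Polynomial

### 3.1 Some Insights of the Proof

Set $\gamma=q_{ji}$, and set $x_k=q_{ki}$ and $y_k=q_{kj}$ for $k\notin\{i,j\}$. These $2n-3$ variables are independent $\mathcal N(0,\epsilon)$, and

$$u=a_i+\gamma a_j+\sum_{k\ne i,j}x_ka_k,\qquad v=a_j-\gamma a_i+\sum_{k\ne i,j}y_ka_k. \tag{3}$$

The difficulty in $\rho$ is its denominator. Since $\|u\|\|v\|\ge\min(\|u\|^2,\|v\|^2)$, the event $\rho\ge\tau$, for $\tau>0$, forces one of the four variables

$$\pm u^\top v-\tau\|u\|^2,\qquad \pm u^\top v-\tau\|v\|^2 \tag{4}$$

to be nonnegative. Each is a quadratic polynomial in independent Gaussians. Thus we need no Taylor expansion, no separate concentration bound for the norms, and no independence between numerator and denominator.

### 3.2 Concentration for the Rotator

#### 3.2.1 Gaussian Quadratic Polynomials

**Lemma 3.1.** *Let $Z=g^\top Mg+w^\top g+c$, where $g$ is a standard Gaussian vector and $M$ is symmetric. Suppose that $M\preceq KI$ and $\operatorname{Var}Z\le\sigma^2$, where $K,\sigma>0$. Then, for all $z>0$,*

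$$P\{Z-\mathbb EZ\ge z\}\le\exp\left(-\frac{z^2}{2(\sigma^2+2Kz)}\right).$$

Appendix A contains the proof. In passing, the lemma gives both auxiliary concentration theorems of [DR], Theorems 3.3 and 3.4 there, the second with prefactor $2$ instead of $4$. We will not need them.

**Corollary 3.2 (Norms and Inner Products).** *Let $q_i,q_j$ be distinct columns of $Q$ and let $0<t<1$. Each of the events $|\|q_i\|^2-\alpha|\ge\alpha t$ and $|q_i^\top q_j|\ge\alpha t$ has probability at most $2e^{-(n-1)t^2/8}$.*

*Proof.* The variables $\|q_i\|^2=1+\gamma^2+\sum x_k^2$ and $q_i^\top q_j=\sum x_ky_k$ have means $\alpha$ and $0$. Apply Lemma 3.1 to them and to their negatives, with $\sigma^2=2\epsilon^2(n-1)$, $K=\epsilon$ and $z=\epsilon(n-1)t\le\alpha t$. $\square$

#### 3.2.2 The Main Result: The Corrected Bound

**Theorem 3.3 (Coherence Concentration).** *For any $\epsilon>0$ and $t>0$, put*

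$$\tau=|m|+t,\qquad D=\epsilon^2\|G\|_F^2+2\epsilon\|G\|(1+\alpha t).$$

*Then*

$$P\{\rho-|m|\ge t\}\le4\exp\left(-\frac{\alpha^2t^2}{2(1+\sqrt2\,\tau)^2D}\right). \tag{5}$$

Appendix B contains the proof. The event is empty when $\tau>1$, so the denominator may always be replaced by $12D$. Since $\|G\|_F^2=F^2+n$, the first term of $D$ corresponds to $\epsilon^2F^2$ in (2). The second term supplies the missing linear fluctuation and exponential tail. When it is small, we recover (2).

**Corollary 3.4 (The Original Inequality).** *Let $0<\epsilon\le1$, $n\ge10p$ and $a_{ij}\ge0$. Then (2) holds, with its constants unchanged, for every $t>0$ such that*

$$15(1+\alpha t)\|G\|\le\epsilon F^2. \tag{6}$$

Appendix C checks the constants. For a tight frame, where $AA^\top=(n/p)I_p$, condition (6) reads $15(1+\alpha t)\le\epsilon(n-p)$.

We do not claim that (6) is necessary. It forces $t<1/15$ and $\epsilon n>15$, and the latter excludes the parameter values in the experiments of [DR]. Theorem 3.3 has no such restriction.

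### 3.3 Practical Consequence

Sparse recovery requires control of all pairs of columns at once.

**Corollary 3.5 (Mutual Coherence).** *Let $0<\epsilon\le1$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$\mu(AQ)\le\frac{(1-\epsilon)\mu(A)}{\alpha}+\sqrt{\frac{60\|G\|}{n}\log\frac{2n^2}{\delta}}.$$

*Proof.* In (5) we may assume $\tau\le1$. Since $\|G\|_F^2\le n\|G\|$ and $\alpha\ge\max(1,\epsilon n)$,

$$D\le\epsilon\|G\|(\epsilon n+2+2\alpha)\le5\alpha^2\|G\|/n.$$

Hence $P\{\rho-|m|\ge t\}\le4\exp(-nt^2/(60\|G\|))$. Take a union bound over the fewer than $n^2/2$ pairs. $\square$

Thus the rotator does produce small coherence when $\epsilon n$ is large and $n/\|G\|$ is large compared with $\log n$. The ratio $n/\|G\|$ is at most $p$, with equality for tight frames.

## 4 Counterexamples

### 4.1 Settings

Let $A_0=[I_{10}\ \cdots\ I_{10}]$ consist of $120$ copies of $I_{10}$. Then $n=1200$, $n/p=120$, $\mu(A_0)=1$ and $F^2=1200\cdot119=142800$. More than $9\%$ of its pairs of columns are parallel. It is therefore *highly ill-conditioned* in the sense of Definition 2.1 of [DR].

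The first two examples use $A_0$. The last two have $a_{ij}=0$, so inserting an absolute value in (2) does not affect them.

### 4.2 The Sign

Choose two equal columns $i,j$ of $A_0$ and negate column $j$. Take $\epsilon=0.025^2=1/1600$, the value used in [DR], and $t=(1-\epsilon)/\alpha=-m$. The event in (2) is $\rho\ge0$, which has probability $1$. The claimed bound is

$$2\exp\left(-\frac{1599^2}{4\cdot142800}\right)<0.03 .$$

The invalid step in [DR] is the passage from its equation (38) to (39).

### 4.3 The Linear Fluctuation

Take $A_0$ with $a_i=e_1$ and $a_j=e_2$, set $t=\sqrt\epsilon$, and let $\epsilon\to0$. By (3), $\|u\|\|v\|\to1$ in probability, and

$$u^\top v=\sum_{k\ne i,j}(a_{jk}x_k+a_{ik}y_k)+O_P(\epsilon).$$

The sum is $\mathcal N(0,238\epsilon)$. Hence the left side of (2) tends to $P\{|\mathcal N(0,238)|\ge1\}>0.9$, while the right side tends to $0$.

The same limit shows that $1+\alpha t$ in $D$ cannot be replaced by $\alpha t$, whatever the numerical constants. The error in [DR] follows its equation (27), where Gaussians of standard deviation $\sqrt\epsilon$ are assigned a scale of order $\epsilon$.

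### 4.4 The Exponential Tail

Inequality (2) also fails for each fixed $\epsilon\in(0,1]$ and arbitrarily large $n$. Take integers $k\ge2$ and $r\ge1/\epsilon$, and an orthonormal basis $e_0,\dots,e_{k^2}$. Let $A$ contain $kr$ copies of $e_0$ and $r$ copies of every other basis vector, with $a_i=e_1$ and $a_j=e_2$. Then $m=0$ and

$$n=k(k+1)r,\qquad \|G\|=kr,\qquad \|G\|_F^2=2k^2r^2,\qquad \epsilon k^2r\le\alpha\le\epsilon kr(k+2).$$

Write $u=Xe_0+u'$ and $v=Ye_0+v'$ with $u',v'\perp e_0$. The variables $X,Y$ are independent $\mathcal N(0,\epsilon kr)$, and are independent of $(u',v')$. Since $\mathbb E(\|u'\|^2+\|v'\|^2)\le2\alpha$, Markov's inequality gives $\|u'\|,\|v'\|\le2\sqrt\alpha$ with probability at least $1/2$.

If in addition $X,Y\ge4\sqrt\alpha$, then $u^\top v\ge\frac34XY$ and $\|u\|\|v\|\le\frac54XY$. Therefore

$$P\{\rho\ge3/5\}\ge\tfrac12P\{\mathcal N(0,1)\ge4\sqrt{k+2}\}^2=e^{-(16+o(1))k}\qquad(k\to\infty).$$

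At $t=3/5$, the right side of (2) is at most $2e^{-9k^2/200}$. So for any sufficiently large fixed $k$, (2) fails for every $r\ge1/\epsilon$.

Here $\epsilon^2\|G\|_F^2+2\epsilon\|G\|\le4\alpha^2/k^2$. Hence $1+\alpha t$ in $D$ cannot be replaced by $1$ either, whatever the numerical constants. The error in [DR] is to discard the linear branch of the minimum in its equation (37).

## 5 Conclusion

The coherence inequality of [DR] is false in the generality claimed. A corrected inequality holds for all parameters, and its proof reduces to one Chernoff bound once the denominator is cleared. It recovers the original inequality under explicit hypotheses and gives a rigorous bound on $\mu(AQ)$. We have not determined the exact set of parameters for which (2) holds, and we make no claim about support recovery.

## References

[DR] *DogRot: Taming Highly Ill-Conditioned Sensing Matrix in Sparse Signal Recovery by Random Gaussian Rotator.* Manuscript.

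W. U. Bajwa, R. Calderbank and D. G. Mixon. Two are better than one: Fundamental parameters of frame coherence. arXiv:1103.0435, 2011.

I. Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.

S. Feng. Coherence-minimized sensing matrix design for MRI reconstruction via dual-space projection optimization. arXiv:2605.01753, 2026.

J. P. Imhof. Computing the distribution of quadratic forms in normal variables. *Biometrika* 48:419–426, 1961.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28(5):1302–1338, 2000.

## Appendix

## A Proof of Lemma 3.1

*Proof.* By rotation invariance, assume that $M$ is diagonal, with entries $d_k\le K$. Then $Z-\mathbb EZ$ is the sum of the independent variables $Z_k=d_k(g_k^2-1)+w_kg_k$, of variances $2d_k^2+w_k^2$. For $0<\lambda<1/(2K)$, completing the square gives

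$$\log\mathbb Ee^{\lambda Z_k}=-\lambda d_k-\tfrac12\log(1-2\lambda d_k)+\frac{\lambda^2w_k^2}{2(1-2\lambda d_k)}\le\frac{\lambda^2(2d_k^2+w_k^2)}{2(1-2\lambda K)}.$$

The inequality holds because the first two terms add up to $\int_0^\lambda 2sd_k^2/(1-2sd_k)\,ds$, and $1-2sd_k\ge1-2\lambda K$ for $0\le s\le\lambda$.

Summing over $k$ and applying Markov's inequality, we obtain

$$P\{Z-\mathbb EZ\ge z\}\le\exp\left(-\lambda z+\frac{\lambda^2\sigma^2}{2(1-2\lambda K)}\right).$$

Take $\lambda=z/(\sigma^2+2Kz)$. $\square$

## B Proof of Theorem 3.3

*Proof.* Put $V=\epsilon^2\|G\|_F^2+2\epsilon\|G\|$. Each row of $G$ has squared norm at most $\|G\|$, because $G^2\preceq\|G\|G$ and $G$ has unit diagonal. By (3), with sums over indices outside $\{i,j\}$,

$$u^\top v=(1-\gamma^2)a_{ij}+\sum_k(a_{jk}-\gamma a_{ik})x_k+\sum_k(a_{ik}+\gamma a_{jk})y_k+\sum_{k,l}a_{kl}x_ky_l .$$

The distinct monomials here are uncorrelated. Hence $\mathbb E\,u^\top v=\alpha m$ and

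$$\operatorname{Var}(u^\top v)=2\epsilon^2a_{ij}^2+(\epsilon+\epsilon^2)\sum_k(a_{ik}^2+a_{jk}^2)+\epsilon^2\sum_{k,l}a_{kl}^2\le V. \tag{7}$$

Likewise, $\|u\|^2=1+2\sum_{k\ne i}a_{ik}q_{ki}+\sum_{k,l\ne i}a_{kl}q_{ki}q_{li}$ has mean $\alpha$, and

$$\operatorname{Var}\|u\|^2=4\epsilon\sum_{k\ne i}a_{ik}^2+2\epsilon^2\sum_{k,l\ne i}a_{kl}^2\le2V. \tag{8}$$

The same mean and variance bound hold for $\|v\|^2$.

Let $Z$ be any of the four variables in (4). Then $\mathbb EZ\le\alpha|m|-\alpha\tau=-\alpha t$. The triangle inequality in $L^2$ gives $\operatorname{Var}Z\le(1+\sqrt2\,\tau)^2V$.

Write $(\gamma,(x_k),(y_k))=\sqrt\epsilon\,g$ with $g$ standard Gaussian. Each of $u-a_i$ and $v-a_j$ is the image under $A$ of a vector of norm at most $\sqrt\epsilon\|g\|$. The squared norm in (4) contributes nonpositively to the degree-two part $g^\top Mg$ of $Z$, so

$$g^\top Mg\le\|u-a_i\|\,\|v-a_j\|\le\epsilon\|G\|\,\|g\|^2 .$$

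Lemma 3.1, with $K=\epsilon\|G\|$ and $z=\alpha t$, now yields

$$P\{Z\ge0\}\le\exp\left(-\frac{\alpha^2t^2}{2\left[(1+\sqrt2\,\tau)^2V+2\epsilon\|G\|\alpha t\right]}\right).$$

The bracket is at most $(1+\sqrt2\,\tau)^2D$. Since $\rho\ge\tau$ forces one of the four variables to be nonnegative, a union bound gives (5). $\square$

## C Proof of Corollary 3.4

*Proof.* Here $m\ge0$. Put $W=\epsilon^2F^2$ and $h=\alpha^2t^2/(4W)$. We must show that $P\{\rho\ge\tau\}\le2e^{-h}$.

Since $G$ has trace $n$ and rank at most $p$, we have $F^2+n=\|G\|_F^2\ge n^2/p\ge10n$. Thus $\|G\|_F^2\le\frac{10}9F^2$. Also $F^2\le n\|G\|$ and $\alpha\ge\epsilon n$. With (6), these give

$$V\le D\le\left(\tfrac{10}9+\tfrac2{15}\right)W\le\tfrac54W,\qquad \tau\le\frac{1+\alpha t}{\alpha}\le\frac1{15}.$$

*Case $h\le\log2$.* The bound is trivial.

*Case $h\ge3\log2$.* Since $(1+\sqrt2/15)^2<6/5$, Theorem 3.3 bounds the probability by $4e^{-4h/3}\le2e^{-h}$.

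*Case $\log2<h<3\log2$.* By (4), the event $\rho\ge\tau$ implies

$$|u^\top v-\alpha m|+\tau\max\left(\left|\|u\|^2-\alpha\right|,\left|\|v\|^2-\alpha\right|\right)\ge\alpha t .$$

By (7) and (8), the left side has $L^2$ norm at most $(1+2\tau)\sqrt V\le\sqrt{2W}$. Markov's inequality therefore bounds the probability by $2W/(\alpha t)^2=1/(2h)$. Finally, $e^h\le4h$ holds at both ends of the interval, and hence throughout it by convexity. Thus $1/(2h)\le2e^{-h}$. $\square$
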